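\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\FF}{\mathbb F}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\nus}{\boldsymbol\nu^*}
\newcommand{\nun}{\boldsymbol\nu^*_n}
\newcommand{\hmu}{\widehat{\boldsymbol\mu}^*_n}
\newcommand{\hnu}{\widehat{\boldsymbol\nu}^*_n}
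\newcommand{\hu}{\widehat u_n}
\newcommand{\Fb}{\overline F}
\newcommand{\Hb}{\overline H}
\newcommand{\exc}{\mathcal E}
\newcommand{\Lip}{\mathcal A_{\rm Lip}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ii}{\mathrm i}
\newcommand{\convd}{\stackrel{\rm d}{\longrightarrow}}
\newcommand{\convp}{\stackrel{\pr}{\longrightarrow}}
\newcommand{\cR}{\ensuremath{\mathcal R(r_n,u_n)}}
\newcommand{\cS}{\ensuremath{\mathcal S(r_n,u_n)}}

\begin{document}
\title{Sliding blocks estimators of cluster indices are asymptotically normal without entropy conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocks estimators of cluster indices use an order statistic as the threshold. Their asymptotic normality is usually derived from a functional limit theorem in the threshold, which requires a monotonicity or entropy condition on the cluster functional. We show that for $\beta$-mixing, regularly varying time series no such condition is needed. The functional may be unbounded, and the sliding and disjoint blocks estimators are asymptotically equivalent. The result holds even when the underlying empirical process is not tight.
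\end{abstract}

\section{Introduction}
Let $\bX=\{\bX_j,j\in\Z\}$ be a stationary time series in $\R^d$ which is regularly varying with index $\alpha>0$. Fix a norm $|\cdot|$ on $\R^d$ and write $\Fb(u)=\pr(|\bX_0|>u)$ and $\bX_{i,j}=(\bX_i,\dots,\bX_j)$. We work with block sizes $r_n$, thresholds $u_n$ and integers $k_n=n\Fb(u_n)$ such that
\begin{equation}
r_n\to\infty\;,\quad u_n\to\infty\;,\quad k_n\to\infty\;,\quad \lambda_n:=r_n\Fb(u_n)\to0\;.\tag{\cR}
\end{equation}
A shift-invariant functional $H$ on $(\R^d)^\Z$ acts on a block after the block has been padded with zeros. The quantity to be estimated is the \emph{cluster index}
\begin{equation}\label{eq:index}
\nus(H)=\lim_{n\to\infty}\nun(H)\;,\qquad \nun(H)=\frac{\E[H(\bX_{1,r_n}/u_n)]}{r_n\Fb(u_n)}\;.
\end{equation}
Standard choices are:
\begin{itemize}
\item $H(\bx)=\ind{\sup_j|\bx_j|>1}$, which gives the extremal index;
\item $H(\bx)=\ind{\exc(\bx)=l}$ with $\exc(\bx)=\sum_j\ind{|\bx_j|>1}$, which leads to the cluster size distribution \cite{Hsi91};
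\item $H(\bx)=\ind{\sum_jx_j>1}$, which gives the large deviation index \cite{MW14}.
\end{itemize}
Let $\hu$ be the $(k_n+1)$-th largest of $|\bX_1|,\dots,|\bX_n|$ and let $m_n=[n/r_n]$. The data-based sliding and disjoint blocks estimators are
\begin{equation}\label{eq:est}
\hmu(H)=\frac1{r_nk_n}\sum_{i=0}^{n-r_n}H(\bX_{i+1,i+r_n}/\hu)\;,\qquad
\hnu(H)=\frac1{k_n}\sum_{j=1}^{m_n}H(\bX_{(j-1)r_n+1,jr_n}/\hu)\;.
\end{equation}

Disjoint blocks are treated in \cite{DR10} and \cite[Chapter 10]{KS20}, and sliding blocks in \cite{DN21} and \cite{CK21}. Our starting point is the main theorem of Cissokho and Kulik \cite[Theorem 4.3]{CK21}. (We use the numbering of the May 2020 preprint.) It states that $\sqrt{k_n}\{\hmu(H)-\nus(H)\}$ is asymptotically normal, with the same variance as for disjoint blocks. There $H$ is bounded and the functionals $H_s=H(\cdot/s)$, with $s$ close to $1$, must be linearly ordered. The ordering makes the empirical process indexed by $s$ tight, so that $s=\hu/u_n$ can be substituted into it. It can be traded for a VC or bracketing condition, but all general results for dependent data known to us keep some assumption of this kind.

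The goal of this paper is to remove that assumption without replacing it. Theorem~\ref{thm:main} gives the central limit theorem for \eqref{eq:est} whenever first and second moments converge at deterministic thresholds and a weak envelope condition holds. It contains \cite[Theorem 4.3]{CK21} and goes beyond it as follows.
\begin{itemize}
\item No ordering or entropy condition is imposed.
\item Unbounded functionals are allowed, without moments of order higher than two. This answers the second open question of \cite[Section 5.3]{CK21}.
\item We obtain $\hmu(H)-\hnu(H)=o_P(k_n^{-1/2})$, with no condition on the bias.
\item The mixing assumption is weaker, and no rate is required in the regular variation of $\Fb$.
\end{itemize}
The first point cannot be obtained from a better tightness criterion. Proposition~\ref{prop:counter} exhibits a bounded, uniformly continuous $H$ which is covered by our theorem, although its empirical process is not tight even for i.i.d.\ data.

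The proof rests on a counting argument. About $\sqrt{k_n}$ observations are close enough to $u_n$ to be candidates for $\hu$. Call a candidate bad if the centered statistic computed at its level differs noticeably from the one computed at $u_n$. Chebyshev's inequality shows that only $o_P(\sqrt{k_n})$ candidates are bad. An anti-concentration bound for the number of exceedances shows that a given candidate has rank exactly $k_n+1$ with probability $O(k_n^{-1/2})$, even conditionally on half of the sample. Hence $\hu$ is unlikely to be bad.

Section~\ref{sec:prel} sets up the notation. Section~\ref{sec:conv} describes the functionals that we can handle. The main result and examples are in Section~\ref{sec:clt}, and the counterexample and a comparison with the literature are in Section~\ref{sec:comments}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
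\subsection{Notation}
For $\bx\in(\R^d)^\Z$ put $\bx^*=\|\bx\|_\infty=\sup_j|\bx_j|$ and $\|\bx\|_p=(\sum_j|\bx_j|^p)^{1/p}$, $1\le p<\infty$. The space $\ell_0$ consists of the sequences that tend to zero and carries the uniform norm. The spaces $\ell_p$ are the usual ones, except that for $p=\infty$ we read $\ell_p$ as $\ell_0$. Truncation is denoted by $T_\epsilon\bx=\{\bx_j\ind{|\bx_j|>\epsilon},j\in\Z\}$.

A \emph{functional} is a shift-invariant Borel map $H:\ell_0\to\R$ with $H(\boldsymbol0)=0$. A map defined only on $\ell_p$ is extended by zero. We write $H_s(\bx)=H(\bx/s)$, so that $\exc_s$ counts the exceedances of the level $s$.

\subsection{Tail process and cluster measure}
The tail process $\bY$ is the limit, in the sense of finite-dimensional distributions, of $\bX/u$ given $|\bX_0|>u$, as $u\to\infty$; see \cite{BS09}. Under the anticlustering condition below, $\bY\in\ell_0$ almost surely, and the event that $j\mapsto|\bY_j|$ first attains its maximum at $j=0$ has a probability $\vartheta>0$. Let $\boldsymbol Q$ have the law of $\bY/\bY^*$ given this event. The cluster measure on $\ell_0$ is given by
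\begin{equation}\label{eq:polar}
\nus(H)=\vartheta\int_0^\infty\E[H(z\boldsymbol Q)]\,\alpha z^{-\alpha-1}\,dz\;.
\end{equation}
Thus $\nus(H_s)=s^{-\alpha}\nus(H)$ and $\nus(\bx^*>\epsilon)=\vartheta\epsilon^{-\alpha}$. For each $\epsilon>0$, the sequences with a coordinate of norm exactly $\epsilon$ form a $\nus$-null set. We refer to \cite[Chapter 5]{KS20} for details.

\subsection{Classes of functions}
\begin{itemize}
\item $\mathcal C_p$, $1\le p\le\infty$, consists of the functionals which vanish on $\{\|\bx\|_p\le\delta\}$ for some $\delta>0$ and whose discontinuity points in $(\ell_p,\|\cdot\|_p)$ form a $\nus$-null set. They may be unbounded. Note that $\exc_s\in\mathcal C_\infty\subset\mathcal C_p$.
\item $\mathcal A$ consists of the bounded members of $\mathcal C_\infty$, and $\Lip$ of those members of $\mathcal A$ which are Lipschitz for the uniform norm.
\item $\mathcal B$ consists of the members of $\mathcal C_1$ of the form $\ind{K>1}$, where $K$ is a functional that is Lipschitz on $\ell_1$.
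\end{itemize}
The classes $\mathcal A$ and $\mathcal B$ are those of \cite{CK21}. Almost sure continuity is phrased there through the tail process. We understand it with respect to $\nus$, which is the form needed for the convergence in \eqref{eq:index}.

\section{Convergence of cluster measure}\label{sec:conv}
\subsection{Anticlustering condition}
As in \cite{CK21}, we assume that for all $s,t>0$,
\begin{equation}
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1{\Fb(u_n)}\sum_{j=L}^{r_n}\pr(|\bX_0|>su_n,|\bX_j|>tu_n)=0\;.\tag{\cS}
\end{equation}
By a union bound this implies the usual anticlustering condition $\mathcal{AC}(r_n,u_n)$, so the following known result applies.

\begin{proposition}[{\cite[Theorem 6.2.5]{KS20}, \cite[Proposition 3.4]{CK21}}]\label{prop:vague}
Under \cR\ and \cS, $\nun(H)\to\nus(H)$ for every $H\in\mathcal A$.
\end{proposition}

Members of $\mathcal C_p$ with $p<\infty$ can be affected by many small values. For them we assume that for all $\eta>0$,
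\begin{equation}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\nun(\|\bx-T_\epsilon\bx\|_p>\eta)=0\;.\tag{${\rm ANSJB}_p$}
\end{equation}
For $p=1$ this is condition ANSJB of \cite{CK21}; for general $p$ see \cite{BMW23}. It is void for $p=\infty$. For $p>\alpha$ it follows from Markov's inequality and Karamata's theorem.

\subsection{Admissible functionals}
An \emph{envelope} of $H$ is a functional $\Hb$ such that $|H_s|\le\Hb$ for all $s$ in some interval $[s_0,t_0]$ with $0<s_0<1<t_0$.

\begin{definition}\label{def:adm}
A functional $H$ with $\nus(|H|+H^2)<\infty$ is \emph{admissible} if:
\begin{itemize}
\item[\rm(H1)] for every sequence $s_n\to1$ and every $G\in\Lip$,
\[
\nun(H_{s_n})\to\nus(H)\;,\qquad \nun(\{H_{s_n}-G\}^2)\to\nus(\{H-G\}^2)\;;
\]
\item[\rm(H2)] it has an envelope with $\sqrt{k_n}\,\nun(\Hb\ind{\Hb>\eta\sqrt{k_n}})\to0$ for all $\eta>0$.
\end{itemize}
\end{definition}

Condition (H1) concerns only means and covariances, at one deterministic threshold at a time. Condition (H2) is the envelope condition (D2) of \cite{DR10} and is trivial for bounded $H$. The next result gives a large supply of admissible functionals.

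\begin{proposition}\label{prop:adm}
Let $1\le p\le\infty$ and assume \cR, \cS\ and ${\rm ANSJB}_p$. A functional $H\in\mathcal C_p$ is admissible if it has an envelope such that
\begin{equation}\label{eq:UI}
\lim_{L\to\infty}\limsup_{n\to\infty}\nun(\Hb^2\ind{\Hb>L})=0\;.
\end{equation}
Such an envelope exists if $|H(\bx)|\le C\{1+\exc_\epsilon(\bx)+(\bx^*)^q\}$ for some $C,\epsilon>0$ and $0<q<\alpha/2$.
\end{proposition}

In particular every $H\in\mathcal A$ is admissible, and so is every $H\in\mathcal B$ under ${\rm ANSJB}_1$.

\section{Central limit theorem for blocks estimators}\label{sec:clt}
\subsection{Assumptions}
Let $\beta_j$ be the $\beta$-mixing coefficient between $\sigma(\bX_t,t\le0)$ and $\sigma(\bX_t,t\ge j)$. Our weak dependence assumption is
\begin{equation}\label{eq:mix}
\lim_{n\to\infty}\frac n{r_n}\beta_{[cr_n]}=0\quad\text{for some }c\in(0,1)\;.
\end{equation}
The estimators are normalized by $k_n$, so about $k_n$ observations should exceed $\hu$. We therefore exclude large atoms near the threshold:
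\begin{equation}\label{eq:atoms}
n\pr(|\bX_0|=v_n)=o(\sqrt{k_n})\quad\text{whenever }v_n/u_n\to1\;.
\end{equation}
This is trivial if $\Fb$ is continuous. Ties in the sample are allowed.

\subsection{Main result}
Define the pre-asymptotic cluster index at the level $u$ and the disjoint blocks empirical process by
\begin{align*}
\theta_n(u;H)&=\frac{\E[H(\bX_{1,r_n}/u)]}{r_n\Fb(u)}\;,\\
\GG_n(H)&=\frac1{\sqrt{k_n}}\sum_{j=1}^{m_n}\left\{H(\bX_{(j-1)r_n+1,jr_n}/u_n)-\E[H(\bX_{1,r_n}/u_n)]\right\}.
\end{align*}
By (H2), $\theta_n(u;H)$ is well defined for large $n$ and $u/u_n\in[s_0,t_0]$. Its values elsewhere play no role. Let $\GG$ be the centered Gaussian process on $L^2(\nus)$ with covariance $\nus(H\widetilde H)$.

\begin{theorem}\label{thm:main}
Assume that the stationary, regularly varying time series $\bX$ satisfies \cR, \cS, \eqref{eq:mix} and \eqref{eq:atoms}. Let $H$ be admissible. Then $\theta_n(\hu;H)\convp\nus(H)$ and
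\begin{gather}
\sqrt{k_n}\{\hmu(H)-\theta_n(\hu;H)\}=\GG_n(H-\nus(H)\exc)+o_P(1)\convd\GG(H-\nus(H)\exc)\;,\label{eq:main1}\\
\sqrt{k_n}\{\hmu(H)-\hnu(H)\}\convp0\;.\label{eq:main2}
\end{gather}
Suppose in addition that for some $b\in\R$,
\begin{equation}\label{eq:bias}
\sqrt{k_n}\{\theta_n(v_n;H)-\nus(H)\}\to b\quad\text{whenever }n\Fb(v_n)=k_n+O(\sqrt{k_n})\;.
\end{equation}
Then
\begin{equation}\label{eq:main3}
\sqrt{k_n}\{\hmu(H)-\nus(H)\}\convd b+\GG(H-\nus(H)\exc)\;.
\end{equation}
The convergences hold jointly for any finite number of such functionals.
\end{theorem}

By \cite[Remark 4.4]{CK21} (and truncation, if $H$ is unbounded), the limiting variance is
\[
\sigma^2(H)=\nus(\{H-\nus(H)\exc\}^2)=\nus(H^2)-2\nus(H)\E[H(\bY)]+\nus(H)^2\sum_{j\in\Z}\pr(|\bY_j|>1)\;.
\]

\begin{corollary}\label{cor:main}
Let $\bX$ be as in Theorem~\ref{thm:main} and assume ${\rm ANSJB}_p$. Then the theorem applies to every $H\in\mathcal C_p$ with an envelope satisfying \eqref{eq:UI}. For such $H$,
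\[
\hnu(H^2)-2\hnu(H)\hnu(H\exc)+\hnu(H)^2\,\hnu(\exc^2)\convp\sigma^2(H)\;.
\]
\end{corollary}

\begin{remark}\label{rem:CK}
Theorem 4.3 of \cite{CK21} is a special case. It concerns $H\in\mathcal A$, or $H\in\mathcal B$ under ${\rm ANSJB}_1$, and it assumes \cR, \cS\ and linear ordering. Its mixing assumption has two parts. The first is $\beta_j=O(j^{-\nu})$ with $r_n^{1+\nu}/n\to\infty$, which implies \eqref{eq:mix}. The second is not needed here. Its bias conditions are
\begin{equation}\label{eq:CKbias}
\sup_{s\in[s_0,t_0]}\left|\frac{\Fb(su_n)}{\Fb(u_n)}-s^{-\alpha}\right|=o(k_n^{-1/2})\;,\qquad
\sup_{s\in[s_0,t_0]}|\nun(H_s)-s^{-\alpha}\nus(H)|=o(k_n^{-1/2})\;.
\end{equation}
The first of these implies \eqref{eq:atoms}, because $s^{-\alpha}$ is continuous. Together they imply \eqref{eq:bias} with $b=0$, because $\theta_n(su_n;H)=\nun(H_s)\Fb(u_n)/\Fb(su_n)$.
\end{remark}

\begin{remark}\label{rem:iff}
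Let $\bX$ be as in Theorem~\ref{thm:main}, and let $H$ be any bounded functional that vanishes on some set $\{\bx^*\le\delta\}$. We show in Section~\ref{sec:det} that $H$ is admissible if and only if $\GG_n(H_{s_n}-G)\convd\GG(H-G)$ for all $s_n\to1$ and $G\in\Lip$. So for these functionals the central limit theorem at deterministic thresholds already implies the one at the order statistic.
\end{remark}

\subsection{Examples}
In the first three examples $\bX$ is as in Theorem~\ref{thm:main}.

\begin{example}[Patterns of exceedances]
Let $H(\bx)=\phi(\{j:|\bx_j|>1\})$, where $\phi$ is any translation-invariant function of a finite set $A\subset\Z$ with $|\phi(A)|\le C\#A$. Then $H\in\mathcal C_\infty$ and $|H|\le C\exc$, so Corollary~\ref{cor:main} applies. This covers the extremal index and the cluster size distribution. It also covers unbounded functionals such as the number of upcrossings in a cluster and the length of its longest run.
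\end{example}

\begin{example}[Large deviation and ruin functionals]
Let $d=1$ and assume ${\rm ANSJB}_1$. Take $K(\bx)=\sum_jx_j$ or $K(\bx)=\sup_i\sum_{j\le i}x_j$. Let $\phi$ be a bounded Borel function which vanishes near $0$ and is continuous Lebesgue almost everywhere. Since $K$ is homogeneous, \eqref{eq:polar} shows that $\phi\circ K\in\mathcal C_1$, and Corollary~\ref{cor:main} applies. The large deviation and ruin indices correspond to $\phi(y)=\ind{y>1}$.
\end{example}

\begin{example}[Discontinuous functionals]
Suppose that $|\bX_0|$ has a density $f$ with $uf(u)=O(\Fb(u))$. Then $H(\bx)=\phi(\bx^*)\ind{\bx^*>1}$ is admissible for \emph{every} bounded Borel $\phi$. Indeed, the law of $\bX_{1,r_n}^*$ is at most $r_n$ times that of $|\bX_0|$. By Potter's bounds, for large $n$ and $s\in[1/2,2]$ the images of $\nun$ and $\nus$ under $\bx\mapsto\bx^*/s$ have densities at most $Cy^{-1-\alpha/2}$ on $(1,\infty)$. So (H1) follows from Proposition~\ref{prop:adm}, after approximating $\phi$ in $L^2(y^{-1-\alpha/2}dy)$ by continuous functions with compact support in $(1,\infty)$.
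\end{example}

\begin{example}[Slow convergence of the marginal tail]
Let $\Fb$ be continuous, with $\Fb(u)=u^{-\alpha}\log u$ for large $u$, and let $\vartheta\in(0,1)$. Consider the stationary non-negative Markov chain which draws a new value with tail $\Fb$ with probability $\vartheta$, and otherwise repeats its last value. Then $\beta_j\le(1-\vartheta)^j$ and $\pr(X_0>u,X_j>v)\le(1-\vartheta)^j\Fb(u)+\Fb(u)\Fb(v)$, so \cR\ implies \cS. For $H=\ind{\bx^*>1}$,
\[
\theta_n(u;H)=\frac{1-(1-\Fb(u))(1-\vartheta\Fb(u))^{r_n-1}}{r_n\Fb(u)}=\vartheta+O\left(r_n^{-1}+r_n\Fb(u)\right).
\]
Take $r_n=[n^{1/4}]$ and $k_n=[n^\gamma]$ with $0<\gamma<1/2$. Then $\sqrt{k_n}\{\hmu(H)-\vartheta\}\convd N(0,\vartheta(1-\vartheta))$. In contrast, the first condition in \eqref{eq:CKbias} forces $k_n=o(\log^2n)$.
\end{example}

\section{Comments and extensions}\label{sec:comments}
\subsection{The empirical process need not be tight}
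Write $\hmu(H;u)$ for the sliding blocks estimator with $\hu$ replaced by $u$. Let $\hu'$ be the $k_n$-th largest of $|\bX_1|,\dots,|\bX_n|$. Every threshold in $[\hu,\hu')$ selects the same exceedances.

\begin{proposition}\label{prop:counter}
Let $X_j$ be i.i.d.\ with $\pr(X_0>u)=1/u$, $u\ge1$, and let $\varepsilon_k>0$ tend to zero. There is a bounded, uniformly continuous functional $H$, vanishing on $\{\bx^*\le1\}$, such that whenever \cR\ holds,
\[
\lim_{n\to\infty}\pr\Big(\sup_{u\in[\hu,\hu')}|\hmu(H;u)-\hmu(H)|\ge\varepsilon_{k_n}\Big)=1\;.
\]
If also $\sqrt{k_n}\lambda_n\to0$, then \eqref{eq:CKbias} holds, and \eqref{eq:main3} holds with $b=0$ and $\sigma^2(H)>0$.
\end{proposition}

Take $\varepsilon_k=1/\log(k+1)$ and $k_n=r_n=[n^{1/4}]$. All hypotheses of \cite[Theorem 4.3]{CK21} then hold, except for the linear ordering. Since $\hu'/\hu=1+O_P(1/k_n)$, the supremum of $\sqrt{k_n}|\hmu(H;su_n)-\nus(H_s)|$ over any neighbourhood of $s=1$ tends to infinity in probability. Hence no condition that implies tightness covers this $H$. The example also shows that Theorem~\ref{thm:main} depends on $\hu$ being an order statistic. Another data-based threshold with exactly the same exceedances can give an arbitrarily slow rate.

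\subsection{Existing results}
\paragraph{Random thresholds.}
For i.i.d.\ data and statistics of the exceedances alone, it is classical to condition on $\hu$, which leaves an i.i.d.\ sample of exceedances. This device is not available for dependent data. There one uses convergence of processes, under linear ordering or a VC-type condition in \cite[Chapter 10]{KS20} and \cite{CK21}, and under bracketing or random entropy conditions in the frameworks of \cite{DR10,DN21}. See \cite{DK20} for estimators of the spectral tail process and \cite{CK22} for runs estimators. Buritic\'a and Wintenberger \cite{BW} study different estimators, based on order statistics of block norms. They assume monotonicity in the scale and moments of order $2+\delta$.

\paragraph{Deterministic thresholds.}
Unbounded functionals are considered in \cite{DR10}, in \cite[Theorem 2.4]{DN21} under moments of order $2+\delta$, and by Chen and Kulik \cite{ChK1}. The last paper also shows that the usual limit theory can fail without uniform integrability. In \cite{ChK2} the same authors expand the difference between the sliding and disjoint statistics at the threshold $u_n$, for functionals that vanish around zero and under stronger assumptions. Their expansion is more precise than \eqref{eq:main2}, but it does not concern the data-based estimators. For the extremal index, a bias condition in the ratio form \eqref{eq:bias} is used in \cite{DN21}.

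\subsection{Open questions}
\begin{itemize}
\item Our proof uses coupling. Does Theorem~\ref{thm:main} hold under strong mixing?
\item Is there an analogue in the block maxima regime, where $\lambda_n$ has a positive limit?
\end{itemize}

\section{Proofs}\label{sec:proofs}
Sections~\ref{sec:mix}--\ref{sec:det} deal with deterministic thresholds. The two main steps are the anti-concentration bound in Section~\ref{sec:anti} and the substitution of the order statistic in Section~\ref{sec:subst}. They are combined in Section~\ref{sec:end}. The counterexample is constructed in Section~\ref{sec:counter}.

Except in Sections~\ref{sec:admproof} and~\ref{sec:counter}, $\bX$ satisfies the assumptions of Theorem~\ref{thm:main}. We drop the index $n$ from $r_n,k_n,m_n,\lambda_n$ and note that $m\lambda\le k$ and $m\lambda\sim k$. Constants $C$ do not depend on $n$. Put $\xi_t=|\bX_t|/u_n$ and $\zeta_n=\hu/u_n$. \emph{Block} $j$ is the index set $\{(j-1)r+1,\dots,jr\}$. Let
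\[
D_j(H)=H(\bX_{(j-1)r+1,jr}/u_n)\;,\qquad \Psi_j(H)=\frac1r\sum_{i=(j-1)r}^{jr-1}H(\bX_{i+1,i+r}/u_n)\;,
\]
and $\FF_n(H)=k^{-1/2}\sum_{j=1}^m\{\Psi_j(H)-\E[\Psi_j(H)]\}$. Both $D_j$ and $\Psi_j$ are functions of the double block $\bB_j=\bX_{(j-1)r+1,(j+1)r}$. By stationarity and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E[\Psi_j(H)]=\E[D_j(H)]=\lambda\nun(H)\;,\qquad \E[\Psi_j(H)^2]\le\E[D_j(H)^2]=\lambda\nun(H^2)\;.
\end{equation}

\subsection{Consequences of the mixing assumption}\label{sec:mix}
By \eqref{eq:mix}, $m\beta_r\to0$ and $\beta_{[cr]}=o(\lambda)$. We use Berbee's coupling in its iterated form \cite{Ber79,Vie97}:
\begin{itemize}
\item[(C)] Let $U_1,\dots,U_q$ be the pieces of $\bX$ over $q$ intervals, any two of which are separated by at least $r$ time points. On an extended probability space there are independent $U_1^\dag,\dots,U_q^\dag$ such that $U_i^\dag$ has the law of $U_i$ and $\pr(U_i^\dag\ne U_i)\le\beta_r$ for each $i$.
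\end{itemize}
In particular, treating the pieces as independent changes any probability by at most $q\beta_r$.

\begin{lemma}\label{lem:cheb}
If $\E[f(\bB_1)^2]<\infty$ and $\eta>0$, then
\[
\pr\Big(\Big|\sum_{j=1}^m\{f(\bB_j)-\E[f(\bB_j)]\}\Big|>\eta\sqrt k\Big)\le\frac{9\,\E[f(\bB_1)^2]}{\eta^2\lambda}+m\beta_r\;.
\]
\end{lemma}
\begin{proof}
Split the sum according to $j$ modulo $3$. Apply (C) and Chebyshev's inequality to each part, and use $m/k\le1/\lambda$.
\end{proof}

Fix $\epsilon>0$. Let $A_j$ be the event that $\xi_t>\epsilon$ for some $t$ in block $j$; clearly $\pr(A_j)=O(\lambda)$. Let $\Delta_j$ be the distance between the first and the last such $t$, with $\Delta_j=0$ outside $A_j$.

\begin{lemma}\label{lem:onecluster}
We have $\E[\Delta_1]/r=o(\lambda)$ and $\sup_{j\ge2}\pr(A_1\cap A_j)=o(\lambda)$.
\end{lemma}
\begin{proof}
Put $P_h=\pr(\xi_0>\epsilon,\xi_h>\epsilon)$ and $\Sigma_n=\sum_{h=1}^rhP_h$. For each $L$ we have $\Sigma_n\le L^2\Fb(\epsilon u_n)+r\sum_{h=L}^rP_h$, so $\Sigma_n=o(\lambda)$ by \cS. The first claim follows from $\pr(\Delta_1=h)\le rP_h$.

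For $j\ge3$, $\pr(A_1\cap A_j)\le\pr(A_1)^2+\beta_r=o(\lambda)$. On $A_1\cap A_2$ there are exceedances of $\epsilon$ at times $t\le r<t'$. Pairs with $t'-t\le r$ contribute at most $\Sigma_n$. For the others, cut both blocks into a bounded number of intervals with at most $(1-c)r/2$ points each. If $t'-t>r$, the intervals containing $t$ and $t'$ are at distance more than $cr$. Two such intervals both contain an exceedance with probability at most $\pr(A_1)^2+\beta_{[cr]}=o(\lambda)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:adm}}\label{sec:admproof}
\noindent\textbf{Step 1: Lipschitz functionals.} This step is the truncation argument of \cite[Chapter 6]{KS20} and \cite{BMW23}. Let $p<\infty$ and $R_\epsilon(\bx)=\|\bx-T_\epsilon\bx\|_p$. Let $\chi$ be continuous with $0\le\chi(y)\le\ind{y>\eta}$, and let $\epsilon'<\epsilon$. The functional $\chi(\|T_{\epsilon'}\bx-T_\epsilon\bx\|_p)$ belongs to $\mathcal A$ and is at most $\ind{R_\epsilon>\eta}$. Apply Proposition~\ref{prop:vague}, then let $\chi$ increase to the indicator and $\epsilon'\downarrow0$. This gives
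\[
\nus(R_\epsilon>\eta)\le\liminf_{n\to\infty}\nun(R_\epsilon>\eta)\;.
\]
By ${\rm ANSJB}_p$ the left side tends to zero with $\epsilon$. Since $R_\epsilon=\infty$ on $\ell_0\setminus\ell_p$, the measure $\nus$ is carried by $\ell_p$. Since $\{\|\bx\|_p>\delta\}\subset\{\bx^*>\epsilon\}\cup\{R_\epsilon>\delta\}$, we also have, for all $\delta>0$,
\begin{equation}\label{eq:finite}
\nus(\|\bx\|_p>\delta)+\limsup_{n\to\infty}\nun(\|\bx\|_p>\delta)<\infty\;.
\end{equation}
Let $G$ be a bounded functional that is $L$-Lipschitz on $\ell_p$ and vanishes on $\{\|\bx\|_p\le\delta\}$. Then $G\circ T_\epsilon\in\mathcal A$ and
\[
|G-G\circ T_\epsilon|\le2\|G\|_\infty\ind{R_\epsilon>\eta}+L\eta\ind{\|\bx\|_p>\delta}\;.
\]
Letting $n\to\infty$, $\epsilon\to0$ and $\eta\to0$ in this order gives $\nun(G)\to\nus(G)$. For $p=\infty$, this convergence and \eqref{eq:finite} are part of Proposition~\ref{prop:vague}.

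\medskip\noindent\textbf{Step 2: bounded functionals.} Let $H\in\mathcal C_p$ be bounded and vanish on $\{\|\bx\|_p\le4\delta\}$. For $L\ge\max(2,\|H\|_\infty/\delta)$ and $\bx\in\ell_p$ define
\[
H^{+,L}(\bx)=\sup\{H(\by/s)-L\|\bx-\by\|_p:\ \by\in\ell_p,\ |s-1|\le1/L\}\;,\qquad H^{-,L}=-(-H)^{+,L}\;.
\]
These maps are shift-invariant, $L$-Lipschitz, bounded by $\|H\|_\infty$, and vanish on $\{\|\bx\|_p\le\delta\}$. They satisfy $H^{-,L}\le H_s\le H^{+,L}$ for $|s-1|\le1/L$. As $L\to\infty$ they converge to $H$ at its continuity points, so $\nus(H^{+,L}-H^{-,L})\to0$ by \eqref{eq:finite}. By Step 1, for every $s_n\to1$,
\[
\nun(H)\to\nus(H)\;,\qquad\nun(|H_{s_n}-H|)\to0\;.
\]
For $G\in\Lip$ the first limit also applies to $(H-G)^2$, and $|(H_{s_n}-G)^2-(H-G)^2|\le C|H_{s_n}-H|$. This proves (H1).

\medskip\noindent\textbf{Step 3: unbounded functionals.} Let $H^{[L]}=\max(-L,\min(H,L))$. By Step 2, \eqref{eq:UI} and \eqref{eq:finite},
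\[
\nus(\{H^{[L]}\}^2)\le\limsup_{n\to\infty}\nun(H^2)<\infty\;.
\]
Hence $\nus(H^2)<\infty$, and $\nus(|H|)<\infty$ by \eqref{eq:finite}. So $H^{[L]}\to H$ in $L^1(\nus)$ and $L^2(\nus)$. Moreover $|H_s-H^{[L]}_s|\le\Hb\ind{\Hb>L}$ for $s\in[s_0,t_0]$. By \eqref{eq:UI}, the norms of this bound in $L^1(\nun)$ and $L^2(\nun)$ vanish as $n\to\infty$ and then $L\to\infty$. Thus (H1) passes from $H^{[L]}$ to $H$. The quantity in (H2) is at most $\eta^{-1}\nun(\Hb^2\ind{\Hb>\eta\sqrt k})$, which tends to zero.

\medskip\noindent\textbf{Step 4: the growth condition.} Property \eqref{eq:UI} is preserved by sums, so it is enough to check it for $(\bx^*)^q$ and for every $\exc_\epsilon$. By Karamata's theorem,
\[
\nun((\bx^*)^{2q}\ind{\bx^*>L})\le\frac{\E[\xi_0^{2q}\ind{\xi_0>L}]}{\Fb(u_n)}\to\frac{\alpha L^{2q-\alpha}}{\alpha-2q}\;.
\]
Among $N>4L$ distinct integers, at least $N^2/2$ ordered pairs are at distance $L$ or more. Therefore
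\begin{equation}\label{eq:UIexc}
\nun(\exc_\epsilon^2\ind{\exc_\epsilon>4L})\le\frac4{\Fb(u_n)}\sum_{h=L}^r\pr(\xi_0>\epsilon,\xi_h>\epsilon)\;,
\end{equation}
and \cS\ completes the proof.\qed

\subsection{Deterministic thresholds}\label{sec:det}
\begin{lemma}\label{lem:clt}
Let $G_n$ be uniformly bounded functionals that vanish on $\{\bx^*\le\epsilon\}$. If $\nun(G_n^2)\to\sigma^2$, then $\GG_n(G_n)\convd N(0,\sigma^2)$. The same holds along subsequences.
\end{lemma}
\begin{proof}
Write $D_j=D_j(G_n)$. We have $\E[D_1]=O(\lambda)$ and ${\rm Var}(D_1)=\lambda(\sigma^2+o(1))$. By Lemma~\ref{lem:onecluster}, ${\rm Cov}(D_1,D_j)=o(\lambda)$ for $j\ge2$. Fix $z\ge2$ and split $\GG_n(G_n)$ into two sums. The first contains the terms with $j$ divisible by $z$. The second contains the groups of $z-1$ consecutive terms between them; an incomplete last group is $O(k^{-1/2})$.

By (C), within each sum the terms, respectively the groups, may be taken independent. The first sum is then centered with variance tending to $\sigma^2/z$. The second has summands of size $O(k^{-1/2})$ and tends to $N(0,(1-1/z)\sigma^2)$ by Lindeberg's theorem. Now let $z\to\infty$ and use \cite[Theorem 3.2]{Bil99}.
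\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:iff}]
The sequence $\nun(\{H_{s_n}-G\}^2)$ is bounded. By Lemma~\ref{lem:clt} along subsequences, the stated weak convergence is equivalent to the second limit in (H1). That limit, used for $G$ and for $0$, gives $\nun(H_{s_n}G)\to\nus(HG)$. Choosing $G$ equal to $1$ on $\{\bx^*>\delta/2\}$ gives the first limit in (H1).
\end{proof}

\begin{lemma}\label{lem:dense}
Every functional in $L^2(\nus)$ is an $L^2(\nus)$-limit of members of $\Lip$.
\end{lemma}
\begin{proof}
It suffices to approximate the indicator of a shift-invariant Borel set $A\subset\{\bx^*>\delta\}$. Take a compact $\Gamma\subset A$ with $\nus(A\setminus\Gamma)$ small, and let $\Gamma'\subset A$ be the union of all shifts of $\Gamma$. This set is closed. Indeed, a sequence of shifts of elements of $\Gamma$ by diverging amounts tends to zero coordinatewise and has norms above $\delta$, so it cannot converge. For $L\ge2/\delta$ the functionals $(1-L\,{\rm dist}(\cdot,\Gamma'))_+$ belong to $\Lip$, and they decrease to the indicator of $\Gamma'$.
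\end{proof}

\begin{proposition}\label{prop:det}
Let $H$ be admissible. Then:
\begin{itemize}
\item[\rm(a)] $\nun(\{H_{s_n}-H\}^2)\to0$ for every $s_n\to1$;
\item[\rm(b)] $\GG_n(H)\convd\GG(H)$, jointly for finitely many admissible functionals;
\item[\rm(c)] $\FF_n(H)-\GG_n(H)\convp0$.
\end{itemize}
\end{proposition}
\begin{proof}
Given $\eta>0$, choose $G\in\Lip$ with $\nus(\{H-G\}^2)<\eta^3$. By (H1), both $\nun(\{H_{s_n}-G\}^2)$ and $\nun(\{H-G\}^2)$ are eventually below $\eta^3$. This gives (a). By Lemma~\ref{lem:cheb} and \eqref{eq:jensen}, each of $|\GG_n(H-G)|$ and $|\FF_n(H-G)|$ exceeds $\eta$ with probability at most $9\eta+o(1)$. It is thus enough to prove (b) and (c) on the linear space $\Lip$. There (b) follows from Lemma~\ref{lem:clt}, Proposition~\ref{prop:vague} and the Cram\'er--Wold device.

For $G\in\Lip$ we have $|G-G\circ T_\epsilon|\le C\epsilon\ind{\bx^*>\delta}$ for some $\delta>0$. By the same approximation it is enough to prove (c) for $G'=G\circ T_\epsilon$. We use a coarse form of the decomposition into internal and boundary clusters in \cite{ChK2}. Write $D_j=D_j(G')$ and $\Psi_j=\Psi_j(G')$. On $A_j$, let $\tau_j\in\{1,\dots,r\}$ be the position within block $j$ of its first exceedance of $\epsilon$; otherwise put $\tau_j=0$. Define
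\[
a_j=\tau_jD_j/r\;,\qquad R_j=\Psi_j-a_j-(D_{j+1}-a_{j+1})\;.
\]
Then $R_j$ is a function of $\bB_j$, $\E[R_j]=0$ and $|R_j|\le3\|G\|_\infty$. By telescoping,
\[
\FF_n(G')-\GG_n(G')=k^{-1/2}\sum_{j=1}^mR_j+O(k^{-1/2})\;.
\]

Outside $A_j\cup A_{j+1}$ we have $R_j=0$. On $A_j\setminus A_{j+1}$, exactly $\tau_j$ of the $r$ windows in $\Psi_j$ contain all exceedances of block $j$, and each of them contributes $D_j/r$. Another $\Delta_j$ windows contain some of the exceedances, and the rest contain none. On $A_{j+1}\setminus A_j$ the corresponding numbers are $r-\tau_{j+1}-\Delta_{j+1}$ and $\Delta_{j+1}$. Hence
\[
|R_j|\le3\|G\|_\infty\left\{\mathbf 1_{A_j\cap A_{j+1}}+(\Delta_j+\Delta_{j+1})/r\right\}.
\]
As $R_1$ is bounded, Lemma~\ref{lem:onecluster} gives $\E[R_1^2]=o(\lambda)$. Now (c) follows from Lemma~\ref{lem:cheb}.
\end{proof}

\subsection{Anti-concentration of the number of exceedances}\label{sec:anti}
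From now on $h=[m/4]$. For a half-line $U$ with $(2,\infty)\subset U\subset(1/2,\infty)$, let
\[
N(U)=\#\{1\le t\le(h-1)r:\xi_t\in U\}\;.
\]
We need a bound of order $k^{-1/2}$ on point probabilities. At this precision we can neither discard small blocks nor afford an additive coupling error $m\beta_r$. We bound the characteristic function directly, in the spirit of the Stein--Tikhomirov method \cite{Tik80}, and then use Esseen's smoothing argument \cite{Ess68}.

\begin{lemma}\label{lem:anti}
There are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and all half-lines $U,U'$ as above. If $N$ and $N'$ are independent, with the laws of $N(U)$ and $N(U')$, then $\sup_{l\in\Z}\pr(N+N'=l)\le C/\sqrt k$.
\end{lemma}
\begin{proof}
All bounds below are uniform in $U$. Write $N(U)=N_1+\dots+N_{h-1}$, where $N_j$ is the count in block $j$, and let $\varphi_U(\omega)=\E[e^{\ii\omega N(U)}]$. Put
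\[
g_j=\ind{N_j>0}\;,\qquad\rho=\E[g_1]\;,\qquad\widetilde N_j=N_{j-1}+N_j+N_{j+1}\;.
\]
Since $\lambda\nun(\bx^*>2)\le\rho\le r\Fb(u_n/2)$, the ratio $\rho/\lambda$ stays between two positive constants for large $n$. Also
\[
\E[\widetilde N_j\ind{\widetilde N_j>L}]\le9\lambda\,\nun(\exc_{1/2}\ind{\exc_{1/2}>L/3})\;.
\]
By \eqref{eq:UIexc} and $\E[\widetilde N_j]=O(\lambda)$, we can fix $L\ge1$ such that for all large $n$,
\begin{equation}\label{eq:L}
\E[\widetilde N_j\ind{\widetilde N_j>L}]\le\rho/12\;,\qquad\E[\widetilde N_j]\le1/8\;.
\end{equation}
Let $0<\omega\le1/L$ and $\mathcal I=\{2\le j\le h-2:j\equiv2\bmod4\}$, so that $\#\mathcal I\sim m/16$. Define
\[
Z_j=(g_j-\rho)e^{-\ii\omega\widetilde N_j}\;,\qquad Z=\sum_{j\in\mathcal I}Z_j\;.
\]
We establish three bounds.

First, $Z_je^{\ii\omega N(U)}$ is the product of $g_j-\rho$, a function of blocks $1,\dots,j-2$ and a function of blocks $j+2,\dots,h-1$. It has modulus at most $1$, and it would have mean zero if these three pieces were independent. By (C),
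\begin{equation}\label{eq:Z1}
|\E[Ze^{\ii\omega N(U)}]|\le6m\beta_r\;.
\end{equation}

Second, the $Z_j$, $j\in\mathcal I$, depend on triples of blocks that are separated by one block. We have $|Z_j|\le1$ and $\E[|Z_j|^2]\le\rho$. By (C) there are independent copies $Z_j^\dag$ with $\E|Z_j-Z_j^\dag|\le2\beta_r$. Hence
\begin{equation}\label{eq:Z2}
\E|Z-\E[Z]|\le\sqrt{m\rho}+2m\beta_r\;.
\end{equation}

Third, $\sin y\ge y/2$ on $[0,1]$ and $|\sin y|\le y$ for $y\ge0$. Since $\widetilde N_j\ge g_j$, this yields
\[
g_j\sin(\omega\widetilde N_j)\ge\tfrac12\omega g_j-\tfrac32\omega\widetilde N_j\ind{\widetilde N_j>L}\;.
\]
By \eqref{eq:L},
\[
-{\rm Im}\,\E[Z_j]=\E[g_j\sin(\omega\widetilde N_j)]-\rho\,\E[\sin(\omega\widetilde N_j)]\ge\omega\rho\left(\tfrac12-\tfrac18-\tfrac18\right)=\tfrac14\omega\rho\;.
\]
Summing over $\mathcal I$ gives $|\E[Z]|\ge k\omega/C$.

Now $\E[Z]\varphi_U(\omega)=\E[Ze^{\ii\omega N(U)}]-\E[(Z-\E[Z])e^{\ii\omega N(U)}]$. By \eqref{eq:Z1} and \eqref{eq:Z2} the right side has modulus at most $C\sqrt k$. Using conjugation for negative $\omega$, we obtain
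\[
|\varphi_U(\omega)|\le\frac C{\sqrt k\,|\omega|}\;,\qquad0<|\omega|\le1/L\;.
\]
Finally, the Fej\'er kernel $y\mapsto L\int_{-1/L}^{1/L}(1-L|\omega|)e^{\ii\omega y}d\omega$ is non-negative and equals $1$ at $y=0$. Evaluating it at $N+N'-l$ and taking expectations gives
\[
\pr(N+N'=l)\le L\int_{-1/L}^{1/L}|\varphi_U(\omega)\varphi_{U'}(\omega)|\,d\omega\le L\int_\R\min\Big(1,\frac{C^2}{k\omega^2}\Big)d\omega=\frac{4LC}{\sqrt k}\;.\qedhere
\]
\end{proof}

\subsection{Substitution of the order statistic}\label{sec:subst}
For $M>0$ define the interval $J_n=J_n(M)=[s_n^-,s_n^+]$ by
\[
s_n^\pm=\inf\{s>0:n\Fb(su_n)\le k\mp M\sqrt k\}\;.
\]

\begin{lemma}\label{lem:window}
We have $s_n^\pm\to1$, $\sup_{s\in J_n}|n\Fb(su_n)-k|=O(\sqrt k)$ and $n\pr(\xi_0\in J_n)=O(\sqrt k)$. Moreover $\limsup_n\pr(\zeta_n\notin J_n)\le C/M^2$, where $C$ does not depend on $M$.
\end{lemma}
\begin{proof}
Regular variation gives $s_n^\pm\to1$. By definition, $n\pr(\xi_0>s_n^\pm)\le k\mp M\sqrt k\le n\pr(\xi_0\ge s_n^\pm)$. By \eqref{eq:atoms} both outer terms equal $k\mp M\sqrt k+o(\sqrt k)$. This gives the next two claims.

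With probability $1-O(\lambda)$ we have $\xi_t\le1/2$ for all $mr<t\le n$. On this event, uniformly in $s>1/2$,
\begin{equation}\label{eq:count}
\#\{1\le t\le n:\xi_t>s\}=n\Fb(su_n)+\sqrt k\,\GG_n(\exc_s)+O(\lambda)\;.
\end{equation}
If $\zeta_n>s_n^+$, the count at $s_n^+$ exceeds $k$. If $\zeta_n<s_n^-$, the count at $s_n^-$ is at most $k$. For large $n$, one of $|\GG_n(\exc_{s_n^\pm})|$ then exceeds $M/2$. Since $\nun(\exc_{1/2}^2)=O(1)$ by Proposition~\ref{prop:adm}, Lemma~\ref{lem:cheb} gives the last claim.
\end{proof}

The next proposition takes the place of asymptotic equicontinuity. It assumes no regularity of $s\mapsto f_n(s,\cdot)$ beyond measurability.

\begin{proposition}\label{prop:subst}
Let $f_n:[s_0,t_0]\times(\R^d)^{2r}\to\R$ and $f_n^*:(\R^d)^{2r}\to\R$ be measurable, with $|f_n(s,\cdot)|\le f_n^*$ for all $s$. Assume that for every $s_n\to1$ and every $\eta>0$,
\begin{equation}\label{eq:subst}
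\E[f_n(s_n,\bB_1)^2]=o(\lambda)\;,\qquad m\,\pr(f_n^*(\bB_1)>\eta\sqrt k)\to0\;.
\end{equation}
Put $W_j(s)=k^{-1/2}\{f_n(s,\bB_j)-\E[f_n(s,\bB_1)]\}$. Then $\sum_{j=1}^mW_j(\zeta_n)\convp0$.
\end{proposition}
\begin{proof}
Fix $M$ and take $n$ so large that $J_n\subset[s_0,t_0]\cap(1/2,2)$. Since $J_n$ shrinks to $1$, \eqref{eq:subst} gives
\[
\delta_n:=\lambda^{-1}\sup_{s\in J_n}\E[f_n(s,\bB_1)^2]\to0\;,\qquad
W_n^*:=k^{-1/2}\Big\{\max_{j\le m}f_n^*(\bB_j)+\sqrt{\lambda\delta_n}\Big\}\convp0\;.
\]
For $s\in J_n$ the $W_j(s)$ are therefore well defined and $|W_j(s)|\le W_n^*$. For $\mathcal J\subset\{1,\dots,m\}$ write $S_{\mathcal J}=\sum_{j\in\mathcal J}W_j$.

\medskip\noindent\textbf{Step 1: few candidates are bad.} We claim that for any deterministic sets $\mathcal J=\mathcal J_n$ and any $\eta>0$,
\begin{equation}\label{eq:few}
V:=\#\{1\le t\le mr:\ \xi_t\in J_n,\ |S_{\mathcal J}(\xi_t)|>\eta\}=o_P(\sqrt k)\;.
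\end{equation}
Splitting into $16$ cases and replacing $\eta$ by $\eta/4$, we may assume two things. All $j\in\mathcal J$ have the same residue $i$ modulo $4$, and $t$ ranges only over the blocks whose index has a given residue $i'$.

Choose a residue different from $i$, $i+1$ and $i'$, and delete all blocks with that residue. What remains of blocks $1,\dots,m+1$ consists of at most $m$ stretches. Each has at most three blocks, and neighbouring stretches are separated by one block. Every $t$ under consideration lies in a stretch. Every $\bB_j$, $j\in\mathcal J$, lies within a single stretch, and no stretch contains two of them.

Let $S^{(t)}$ be $S_{\mathcal J}$ without the term, if there is one, that comes from the stretch containing $t$. On $\{W_n^*\le\eta/2\}$ we have
\[
V\le V':=\#\{t:\ \xi_t\in J_n,\ |S^{(t)}(\xi_t)|>\eta/2\}\;.
\]
The variable $V'$ is a function of the stretches. By (C) we may take them independent, at a cost of $m\beta_r\to0$. Then $S^{(t)}$ depends only on stretches that are independent of $\xi_t$. For each fixed $s\in J_n$, $S^{(t)}(s)$ is centered with variance at most $m\lambda\delta_n/k\le\delta_n$. By Fubini's theorem, Chebyshev's inequality and Lemma~\ref{lem:window}, the mean of $V'$ is then at most
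\[
4\eta^{-2}\delta_n\,n\pr(\xi_0\in J_n)=o(\sqrt k)\;.
\]
This proves \eqref{eq:few}.

\medskip\noindent\textbf{Step 2: reduction to four segments.} For $a=1,\dots,4$, let the segment $I_a$ be the union of blocks $(a-1)h+1,\dots,ah-1$, and let $\mathcal J_a=\{(a-1)h+1,\dots,ah-2\}$. The segments are separated by one block, and $S_{\mathcal J_a}$ depends only on the observations in $I_a$. At most $11$ indices $j\le m$ lie outside $\bigcup_a\mathcal J_a$. At most $8r$ of the times $1,\dots,n$ lie outside $I=\bigcup_aI_a$. Let $\Omega_n$ be the event that $\zeta_n\in J_n$, that $11W_n^*\le\eta$, and that $\xi_t\le1/2$ at all those times. Then $\limsup_n\pr(\Omega_n^c)\le C/M^2$.

We break ties by time. Say that $t'$ \emph{outranks} $t$ if $\xi_{t'}>\xi_t$, or if $\xi_{t'}=\xi_t$ and $t'<t$. Exactly one $t\in\{1,\dots,n\}$ is outranked by exactly $k$ elements of $\{1,\dots,n\}$, and it satisfies $\xi_t=\zeta_n$. On $\Omega_n$, this $t$ and the $k$ times that outrank it all belong to $I$. For $a,b\in\{1,\dots,4\}$ put
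\[
\mathcal V_{ab}=\{t\in I_b:\ \xi_t\in J_n,\ |S_{\mathcal J_a}(\xi_t)|>\eta\}\;.
\]
Let $E_{ab}$ be the event that some $t\in\mathcal V_{ab}$ is outranked by exactly $k$ elements of $I$. Then
\begin{equation}\label{eq:incl}
\Omega_n\cap\Big\{\Big|\sum_{j=1}^mW_j(\zeta_n)\Big|>5\eta\Big\}\subset\bigcup_{a,b}E_{ab}\;.
\end{equation}

\medskip\noindent\textbf{Step 3: the order statistic avoids the bad candidates.} Both $E_{ab}$ and $\mathcal V_{ab}$ are functions of the four segments. Suppose for the moment that the segments are independent. Choose two distinct indices $e,e'\in\{1,\dots,4\}\setminus\{a,b\}$ and condition on the other two segments. This fixes $\mathcal V_{ab}$. For each $t\in\mathcal V_{ab}$ it also fixes $s=\xi_t$ and the number of elements of those two segments that outrank $t$.

The number of elements of $I_e$ that outrank $t$ has the conditional law of $N(U)$, where $U=[s,\infty)$ if $e<b$ and $U=(s,\infty)$ if $e>b$. The same holds for $e'$, and the two numbers are conditionally independent. By Lemma~\ref{lem:anti} and a union bound over $t\in\mathcal V_{ab}$, the conditional probability of $E_{ab}$ is at most $\min(1,C\#\mathcal V_{ab}/\sqrt k)$.

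We return to the original series by applying (C) to both sides of the resulting inequality. Together with \eqref{eq:few} this gives
\[
\pr(E_{ab})\le\E\big[\min(1,C\#\mathcal V_{ab}/\sqrt k)\big]+8\beta_r\to0\;.
\]
By \eqref{eq:incl}, $\limsup_n\pr(|\sum_jW_j(\zeta_n)|>5\eta)\le C/M^2$. It remains to let $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{sec:end}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:window}, $\zeta_n\convp1$. By (H1) and regular variation, $\theta_n(s_nu_n;H)\to\nus(H)$ for every $s_n\to1$. Hence $\theta_n(\hu;H)\convp\nus(H)$.

We apply Proposition~\ref{prop:subst} with $f_n(s,\bB_j)=\Psi_j(H_s-H)$ and $f_n^*(\bB_j)=2\Psi_j(\Hb)$. The first condition in \eqref{eq:subst} follows from \eqref{eq:jensen} and Proposition~\ref{prop:det}(a). For the second, note that $\Psi_1(\Hb)\le\eta\sqrt k+\Psi_1(\Hb\ind{\Hb>\eta\sqrt k})$. Markov's inequality and (H2) give
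\begin{equation}\label{eq:max}
m\,\pr(\Psi_1(\Hb)>2\eta\sqrt k)\le\eta^{-1}\sqrt k\,\nun(\Hb\ind{\Hb>\eta\sqrt k})\to0\;.
\end{equation}
The same argument applies with $D_j$ in place of $\Psi_j$. Using also Proposition~\ref{prop:det}(c), we obtain
\begin{equation}\label{eq:plug}
\FF_n(H_s)\big|_{s=\zeta_n}=\GG_n(H)+o_P(1)\;,\qquad\GG_n(H_s)\big|_{s=\zeta_n}=\GG_n(H)+o_P(1)\;.
\end{equation}

Next let $\exc^+(\bx)=\sum_j\ind{|\bx_j|\ge1}$. By Proposition~\ref{prop:adm}, $\exc$ and $\exc^+$ are admissible. They agree $\nus$-almost everywhere, so $\GG_n(\exc^+)-\GG_n(\exc)\convp0$ by Proposition~\ref{prop:det}(b). By the definition of $\zeta_n$,
\[
\#\{1\le t\le n:\xi_t>\zeta_n\}\le k<\#\{1\le t\le n:\xi_t\ge\zeta_n\}\;.
\]
Use \eqref{eq:count} and its analogue for $\exc^+$, then \eqref{eq:plug} for these two functionals, and finally \eqref{eq:atoms}. This shows that both counts equal $n\Fb(\hu)+\sqrt k\,\GG_n(\exc)+o_P(\sqrt k)$. Since $r\Fb(\hu)\convp0$, it follows that
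\begin{equation}\label{eq:quantile}
mr\Fb(\hu)=k-\sqrt k\,\GG_n(\exc)+o_P(\sqrt k)\;.
\end{equation}

The windows that occur in $\sum_{j\le m}\Psi_j$ but not in \eqref{eq:est} all belong to $\Psi_m$. When $\zeta_n\in[s_0,t_0]$, their contribution is at most $\Psi_m(\Hb)$, which is $o_P(\sqrt k)$ by \eqref{eq:max}. Therefore, by \eqref{eq:plug} and \eqref{eq:quantile},
\begin{align*}
k\,\hmu(H)&=mr\Fb(\hu)\,\theta_n(\hu;H)+\sqrt k\,\FF_n(H_s)\big|_{s=\zeta_n}+o_P(\sqrt k)\\
&=k\,\theta_n(\hu;H)+\sqrt k\,\{\GG_n(H)-\nus(H)\GG_n(\exc)\}+o_P(\sqrt k)\;.
\end{align*}
The same expansion holds for $k\,\hnu(H)$, by the second part of \eqref{eq:plug}. This proves \eqref{eq:main2}, and Proposition~\ref{prop:det}(b) gives \eqref{eq:main1} and the joint convergence.

Finally, \eqref{eq:bias} and Lemma~\ref{lem:window} imply that $\sqrt k\{\theta_n(su_n;H)-\nus(H)\}\to b$ uniformly in $s\in J_n(M)$, for each $M$. Hence $\sqrt k\{\theta_n(\hu;H)-\nus(H)\}\convp b$, which gives \eqref{eq:main3}.
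\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first statement follows from Proposition~\ref{prop:adm}. For the second, it suffices to show that $\hnu(G^2)\convp\nus(G^2)$ for $G\in\{H,\exc,H+\exc\}$. Each of these lies in $\mathcal C_p$ and has an envelope $\overline G$ satisfying \eqref{eq:UI}. Theorem~\ref{thm:main} gives consistency for the bounded functional $\min(G^2,L^2)$. With probability tending to one, the truncation error is at most $k^{-1}\sum_{j\le m}D_j(\overline G^2\ind{\overline G>L})$. The mean of this bound is at most $\nun(\overline G^2\ind{\overline G>L})$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{sec:counter}
For this series \cR\ implies all the assumptions on $\bX$ in Theorem~\ref{thm:main}, and $\vartheta=1$. We take
\[
H(\bx)=\psi(\bx^*)\ind{\bx^*>1}\;,\qquad\psi(y)=\sum_{l\ge1}10^{-l}\sin(\pi b_ly)\;,
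\]
with integers $1=b_0<b_1<\cdots$ to be chosen. Since $\psi(1)=0$, $H$ is bounded and uniformly continuous.

Choose positive integers $\kappa_0<\kappa_1<\cdots$ such that $\varepsilon_k\le10^{-l-1}$ for $k>\kappa_{l-1}$. Let $y_1,y_2,\dots$ be i.i.d.\ with the law of $X_0$. Almost surely they are linearly independent over the rationals. By Kronecker's theorem, every orbit of the linear flow with frequencies $y_1,\dots,y_{\kappa_l}$ on the torus is dense. By compactness there is an almost surely finite $\Lambda_l$ such that every interval of length $\Lambda_l$ contains points $t_+,t_-$ with $\pm\sin(\pi t_\pm y_i)>1/2$ for all $i\le\kappa_l$.

Take $t_\pm\in[b_l-\Lambda_l,b_l]$ and put $z_\pm=t_\pm/b_l$. Given $b_{l-1}$, we can choose a deterministic $b_l$ so large that the following holds with probability at least $1-1/l$: there exist $z_+,z_-$ such that for all $i\le\kappa_l$,
\begin{equation}\label{eq:kron}
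1/y_i<z_\pm\le1\;,\qquad\pm\sin(\pi b_lz_\pm y_i)>1/2\;,\qquad\pi b_{l-1}|z_+-z_-|y_i<10^{-l}/4\;.
\end{equation}
Treating separately the $l$-th term of $\psi$, the earlier terms and the later terms, we get from \eqref{eq:kron}
\begin{equation}\label{eq:gap}
\psi(z_+y_i)-\psi(z_-y_i)\ge10^{-l}\left(1-\tfrac14-\tfrac29\right)\ge\tfrac12\,10^{-l}\;.
\end{equation}

Now let $l=l_n$ be such that $\kappa_{l-1}<k\le\kappa_l$; then $l_n\to\infty$. By R\'enyi's representation, the $k$ largest observations divided by $\hu$ have, as an unordered set, the law of $\{y_1,\dots,y_k\}$. We denote them by the same letters. For $1/\min_{i\le k}y_i<z\le1$ we have $\hu/z\in[\hu,\hu')$ and
\[
\hmu(H;\hu/z)=\frac1k\sum_{i=1}^kc_i\,\psi(zy_i)\;,
\]
where $rc_i$ is the number of windows whose maximum is $\hu y_i$. By Theorem~\ref{thm:main}, $k^{-1}\sum_ic_i=\hmu(\ind{\bx^*>1})\convp1$. By \eqref{eq:gap}, with probability tending to one the values at $z_+$ and $z_-$ differ by at least $10^{-l}/4$. One of them then differs from the value at $z=1$ by at least $10^{-l}/8\ge\varepsilon_k$. This is the first claim.

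For the second claim, the density of the maximum of $r$ observations gives, for $u\ge1$,
\[
\theta_n(u;H)=\int_1^\infty\psi(y)\Big(1-\frac1{uy}\Big)^{r-1}\frac{dy}{y^2}=\nus(H)+O(r/u)\;.
\]
Also $\Fb(su_n)/\Fb(u_n)=1/s$ for large $n$. So \eqref{eq:CKbias} holds if $\sqrt k\lambda\to0$. By Remark~\ref{rem:CK} and Theorem~\ref{thm:main}, \eqref{eq:main3} then holds with $b=0$. The variance is $\sigma^2(H)={\rm Var}(\psi(y_1))$, which is positive because $\psi$ is continuous, periodic and not constant.\qed

\end{document}
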